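# Overfitting Turns the Hellinger Correlation into Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Kim and Song (2024) estimate the direction of a single-index model by maximizing the sample Hellinger correlation, that is, by minimizing a nearest-neighbor statistic $\hat{\mathcal B}_n$. We ask what this optimization measures when the number $p$ of predictors grows with the sample size $n$. For normal predictors and a mildly regular link, we answer for all $p=o(n)$. The optimum estimates the Hellinger correlation only if $p=o(n/\log n)$. For $n/\log n\ll p\ll n$, the optimized correlation tends to one even for pure noise, and

$$\min_\alpha\hat{\mathcal B}_n(\alpha)=(1+o_P(1))\sqrt{\frac{8}{\pi e}}\;n^{-\frac{p}{2(n-p)}}\;e^{-I/2},$$

where $I$ is the mutual information between the index and the response. A one-parameter family of dependence measures connects the two regimes. Each member identifies the true direction, so the estimator is consistent if and only if $p=o(n)$.

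## 1. Introduction

Sufficient dimension reduction (SDR) is meant for regressions with many predictors. In the single-index model $Y=g(\eta_0^\top X,\varepsilon)$, with $X\in\mathbb R^p$ independent of $\varepsilon$, its task is to recover $\mathrm{Span}(\eta_0)$ without knowing $g$.

Hong et al. (2024) do this by maximizing the sample Hellinger correlation of Geenens and Lafaye de Micheaux (2022) between $\alpha^\top X$ and $Y$. Their theory keeps $p$ fixed. It combines the data processing inequality with convergence of the sample criterion to its population value.

Other methods have been studied with growing $p$. Sliced inverse regression is consistent exactly when $p=o(n)$, under a coverage condition that excludes symmetric links (Lin et al., 2018). The same growth condition suffices for maximum rank correlation with monotone links (Fan et al., 2020) and for a recent inverse-moment method (Liu et al., 2026). In projection pursuit, the empirical laws of all projections of a normal sample are close to normal when $p=o(n)$, and spurious structure appears when $p\asymp n$ (Diaconis and Freedman, 1984; Bickel et al., 2018; Montanari and Zhou, 2022).

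These results do not determine the behavior of the Hellinger criterion. It depends on the projected sample at distances of order $n^{-1/2}$, which weak convergence does not see. We show that it starts to overfit at $p\asymp n/\log n$, and we find its optimal value, including the constant, for all $p=o(n)$. Overfitting replaces the Hellinger correlation by a different dependence measure with the same optimal direction. Consistency therefore holds up to the information-theoretic limit, well beyond the range in which the criterion converges uniformly.

Section 2 introduces the criterion and our tools. Section 3 states and proves the main results, Section 4 gives examples, and Section 5 discusses limitations. Auxiliary results are proved in the appendix.

## 2. Background and Motivation

Throughout, $C$ denotes a constant that may change from line to line, and "w.h.p." means with probability tending to one.

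### 2.1 The Hellinger criterion

For a finite planar set $F$, let $\mathcal L(F)$ be the sum of its nearest-neighbor distances, with $\mathcal L(F)=0$ if $|F|\le1$. For $N$ points in the unit square, put $B(F)=2\mathcal L(F)/\sqrt N$. A set in a smaller square is rescaled first. Let $F^\#$ be the set obtained by replacing each coordinate by its rank divided by $N$. The criterion is

$$\hat{\mathcal B}_n(\alpha)=\frac{\sqrt{n(n-1)}}{n+1}\,B\big(\{(\alpha^\top X_i,Y_i)\}_{i\le n}^\#\big).$$

We drop the prefactor, which tends to one. For fixed $\alpha$, the criterion estimates the Bhattacharyya affinity $\mathcal B(\alpha^\top X,Y)$, the integral of the square root of the copula density. The Hellinger correlation is a decreasing function of $\mathcal B$ that tends to one as $\mathcal B\to0$.

The estimator $\hat\eta_n$ is a minimizer of $\hat{\mathcal B}_n$ over $\mathbb S^{p-1}$. We exclude directions that produce ties, which lie on finitely many great spheres.

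### 2.2 Nearest-neighbor sums

Call a coordinate of an $N$-point set *regular* if every interval of length $t$ in $[0,1]$ contains $Nt$ of its values, up to an error of $N^{0.9}t+N^{0.4}$. Call the set regular if both coordinates are. The following estimates are of the kind used for Euclidean functionals (Yukich, 1998).

**Lemma 2.1.** For sets of distinct points in the unit square:

- **(a)** Inserting or deleting $k$ points changes $\mathcal L$ by at most $C\sqrt k$. In particular, $B\le C$.
- **(b)** Moving the points changes $\mathcal L$ by at most seven times the total displacement.
- **(c)** If $q$ rectangles partition $F$ into $F_1,\dots,F_q$, then $|\mathcal L(F)-\sum_j\mathcal L(F_j)|\le Cq\log(|F|+1)$. If no $F_j$ is a singleton, then $\mathcal L(F)\le\sum_j\mathcal L(F_j)$.
- **(d)** If two $N$-point sets without ties share all but $k$ points, then $|B(F^\#)-B(F'^\#)|\le C\sqrt{k/N}$.
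- **(e)** Replacing a regular coordinate by its normalized ranks changes $B$ by at most $CN^{-0.1}$.

Let $B_N$ and $B_N^\#$ denote $B(F)$ and $B(F^\#)$ for $N$ independent uniform points. We use three standard facts.

- **(F1)** $B_N\to1$ in probability (Penrose and Yukich, 2003).
- **(F2)** Suppose the points come in independent groups of size at most $N^{0.1}$, and a coordinate has average density $1+o(N^{-0.1})$ uniformly. Then it is regular with probability at least $1-e^{-N^{0.1}}$ for large $N$. This is Bernstein's inequality applied to intervals with endpoints in $N^{-1}\mathbb Z$.
- **(F3)** Suppose an event concerning $n$ independent observations has probability at least $e^{-t}$. Then, with probability at least $1-e^{-t}$, it can be reached by changing at most $\sqrt{2nt}$ observations (McDiarmid, 1989).

Overfitting is governed by the lower tail of $B_N$. Put $\kappa=\sqrt{8/(\pi e)}$.

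**Proposition 2.2.**

- **(i)** For $b>0$, the limit $J(b)=-\lim N^{-1}\log P(B_N\le b)$ exists. The function $J$ is finite, convex, nonincreasing, and positive exactly on $(0,1)$.
- **(ii)** For $N\ge2$ and $t>0$, we have $E e^{-NB_N/t}\le\sqrt2\,\{t/(e\kappa)+\pi t^2/2\}^N$.
- **(iii)** $J(b)=\log(\kappa/b)+o(1)$ as $b\to0$.
- **(iv)** If $b_N$ is bounded and $b_N=N^{-o(1)}$, then $P(B_N^\#\le b_N)\ge e^{-NJ(b_N)-o(N)}$.

Large deviation principles like (i) are known for related functionals (Seppäläinen and Yukich, 2001; Schreiber and Yukich, 2005; Hirsch et al., 2020). We give a direct proof because we also need the constant $\kappa$ and the statement for ranks.

### 2.3 The effective number of directions

The following heuristic explains our scaling. A direction has $\hat{\mathcal B}_n\approx r$, for small $r$, if the points form pairs at distance about $r/\sqrt n$. This has probability about $r^n$. There are about $(\sqrt n/r)^p$ directions at that resolution. Treating them as independent, as in Derrida's (1981) random energy model, suggests defining

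$$\gamma_n=\frac{p\log n}{2(n-p)},\qquad r=r_n=e^{-\gamma_n},\qquad\text{so that}\quad (r/\sqrt n)^p=r^n. \tag{1}$$

When $p=o(n)$, we have $r=n^{-o(1)}$. Every negative power of $n$ is then $o(r)$.

## 3. Main Results

### 3.1 Setting

Let $X\sim N(0,I_p)$, with $p=p_n\ge3$ and $\|\eta_0\|=1$. By linear equivariance, this covers any nonsingular covariance, with $\alpha^\top\eta_0$ read as the correlation between the two indices.

Put $T=\eta_0^\top X$. The law of $(T,Y)$ does not depend on $n$, the response is continuous, and $V=F_Y(Y)$. We assume that slicing the response loses little mutual information:

$$I(T;Y)-I(T;\lceil kV\rceil)\le Ck^{-\tau}\quad\text{for some }\tau>0\text{ and all }k\ge1. \tag{A}$$

In particular $I(T;Y)<\infty$, and $(\Phi(T),V)$ has a density $c$, where $\Phi$ is the standard normal distribution function. For a density $f$ on the unit square, write $I(f)=\int f\log f$. Thus $I(c)=I(T;Y)$.

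Let $c_m$ be the density of $(\Phi(\alpha^\top X),V)$ when $\alpha^\top\eta_0=m$. It is an Ornstein–Uhlenbeck average of $c$, so it is continuous in $L^1$ as a function of $m\in[-1,1]$.

**Definition 3.1.** For $0\le\gamma<\infty$, put $J_\gamma(t)=J(e^{-\gamma}t)-\gamma$ and

$$D_\gamma(f)=\inf\Big\{\int\sqrt f\,\psi:\ \psi>0,\ \int fJ_\gamma(\psi)\le0\Big\}.$$

Put $J_\infty(t)=\log(\kappa/t)$ and $D_\infty(f)=\kappa e^{-I(f)/2}$.

By Proposition 2.2, $D_0(f)=\int\sqrt f$ is the Bhattacharyya affinity. Also, $J_{\gamma_n}\to J_\gamma$ locally uniformly whenever $\gamma_n\to\gamma\in[0,\infty]$.

For $\lambda>0$, define

$$\varphi_\lambda(t)=\inf_{0<b\le1}\{b\sqrt t+\lambda tJ(b)\}\in[0,\sqrt t\,].$$

This function is strictly concave, because at each $t>0$ the infimum is attained by a strictly concave function of $t$.

**Lemma 3.2.** Let $I(f)<\infty$.

- **(a)** For finite $\gamma$, the quantity $e^{-\gamma}D_\gamma(f)$ is positive and strictly decreasing in $\gamma$. It equals $\sup_{\lambda>0}\{\int\varphi_\lambda(f)-\lambda\gamma\}$, and the supremum is attained if $\gamma>0$.
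- **(b)** For $0<\gamma\le\infty$, $D_\gamma(f)$ is the infimum of $\int\sqrt f\psi$ over positive continuous $\psi$ on $[0,1]^2$ with $\int fJ_\gamma(\psi)<0$.

*Proof.* (a) Write

$$A(\gamma)=e^{-\gamma}D_\gamma(f)=\inf\Big\{\int\sqrt f\,b:\ 0<b\le1,\ \int fJ(b)\le\gamma\Big\}.$$

This is convex in $\gamma$ and tends to zero. Since $J(b)\ge\log(1/b)-C$, Jensen's inequality gives $A(\gamma)\ge e^{-\gamma-C-I(f)/2}>0$. Thus $A$ has a supporting line of strictly negative slope at every $\gamma>0$. Pointwise minimization in $b$ gives $\inf_{\gamma\ge0}\{A(\gamma)+\lambda\gamma\}=\int\varphi_\lambda(f)$, which proves the formula for $\gamma>0$. For $\gamma=0$, use $\varphi_\lambda(t)\uparrow\sqrt t$ as $\lambda\to\infty$.

(b) For finite $\gamma$, replace a feasible $b$ by $(1-\zeta)b+\zeta$, with $\zeta>0$ small. The constraint becomes strict, and we approximate boundedly by continuous functions. For $\gamma=\infty$, Jensen's inequality gives one bound. For the other, take $d>D_\infty(f)$, truncate $d\sqrt f$ to $[1/M,M]$ with $M$ large, and approximate in the same way. ∎

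### 3.2 Theoretical Results

We begin at the population level.

**Theorem 3.3.** For every $\gamma\in[0,\infty]$, the function $m\mapsto D_\gamma(c_m)$ is even and upper semicontinuous, and $D_\gamma(c_m)\ge D_\gamma(c)$. The inequality is strict if $|m|<1$ and $I(T;Y)>0$.

*Proof.* Evenness follows from $c_{-m}(u,v)=c_m(1-u,v)$. Semicontinuity follows from $L^1$ continuity, directly for $\gamma=0$ and through Lemma 3.2(b) otherwise.

Temporarily make $T$, $V$ and a standard normal $Z$ independent, and put $S=mT+\sqrt{1-m^2}Z$. Then

$$c_m(\Phi(S),V)=E\{c(\Phi(T),V)\mid S,V\}.$$

Hence $\int\varphi(c_m)\ge\int\varphi(c)$ for strictly concave $\varphi$, with equality only if $c(\Phi(T),V)=c_m(\Phi(S),V)$ almost surely. For $|m|<1$, the pair $(T,S)$ has a positive density. Equality then forces $c$ to be free of its first argument, so $c=1$.

Apply this with $\varphi(t)=\sqrt t$ if $\gamma=0$, and with $\varphi(t)=-t\log t$ if $\gamma=\infty$. Otherwise use $\varphi_\lambda$, where $\lambda$ attains the supremum in Lemma 3.2(a) for $c$. ∎

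The next two theorems show that $rD_\gamma(c_m)$ is the best value available to directions of overlap $m$. In both, we assume (A), $p=o(n)$ and $\gamma_n\to\gamma\in[0,\infty]$.

**Theorem 3.4.** Let $m\in[-1,1]$ and $0<d<D_\gamma(c_m)$. There is a neighborhood of $m$ such that, w.h.p., $\hat{\mathcal B}_n(\alpha)>dr$ for every $\alpha$ whose overlap $\alpha^\top\eta_0$ lies in it.

*Proof.* **Step 1: a volume bound.** Fix $d<d_1<d_2<D_\gamma(c_m)$ and define

$$\Theta(f)=\begin{cases}\lambda^{-1}\{\int\varphi_\lambda(f)-d_2e^{-\gamma}\}-\gamma,&\gamma<\infty,\\ \log(\kappa/d_2)-I(f)/2,&\gamma=\infty.\end{cases}$$

By Lemma 3.2(a), we can choose $\lambda$ so that $6\zeta:=\Theta(c_m)>0$.

Let $c^K$ be the average of $c$ on the $K\times K$ grid. By martingale convergence, choose a dyadic $K$ with $I(c)-I(c^K)<\zeta$. Let $L\ge4K^2/\zeta$ be a multiple of $K$. In this proof, histograms are densities on the $L\times L$ grid.

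The histogram $\bar c$ of $c_m$ satisfies $\Theta(\bar c)\ge6\zeta$, by Jensen's inequality. Choose an open neighborhood $\mathcal N$ of $\bar c$ on which $\Theta>5\zeta$ and $|I-I(\bar c)|<\zeta$.

For a set $F$ of $n$ independent uniform points, we claim that, uniformly in $f$,

$$P\{B(F)\le d_2r\mid F\text{ has histogram }f\}\le r^ne^{-n\Theta(f)+o(n)}. \tag{2}$$

A cell $Q$ contains $N_Q=nf_Q/L^2$ points. By Lemma 2.1(c), the event in (2) implies

$$\sum_QL^{-2}\sqrt{f_Q}\,B_Q\le b:=(d_2+o(1))r,$$

where the $B_Q$ are independent and distributed as $B_{N_Q}$.

If $\gamma<\infty$, round each $B_Q$ up to a value $b_Q$ in a finite grid of positive numbers. By Proposition 2.2(i), a given vector $(b_Q)$ has probability at most $\exp\{-\sum N_QJ(b_Q)+o(n)\}$. Use $\lambda f_QJ(b_Q)\ge\varphi_\lambda(f_Q)-\sqrt{f_Q}\,b_Q$ and let the mesh tend to zero. This gives (2).

If $\gamma=\infty$, Markov's inequality and Proposition 2.2(ii) bound the probability by

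$$e^n\prod_{Q:N_Q>0}E\exp\Big(-\frac{N_QB_Q}{b\sqrt{f_Q}}\Big)\le e^{o(n)}\prod_Q\Big(\frac{b\sqrt{f_Q}}{\kappa}\Big)^{N_Q}.$$

Cells with one point cost only a polynomial factor here. This again gives (2).

Let $\mathcal N'\subset\mathcal N$ be a compact neighborhood of $\bar c$. Let $\mathcal A$ be the set of $v\in[0,1]^n$ for which $\{(j/n,v_j)\}$ has $B\le d_1r$ and histogram in $\mathcal N'$.

Take $v$ uniform and replace the abscissae $j/n$ by independent uniform order statistics. The resulting set is distributed as $F$. With probability at least $1/2$, independently of $v$, its abscissae are regular. In that case the replacement changes $B$ by $o(r)$ and the histogram by $o(1)$. There are polynomially many histograms $f$, and each has probability at most $e^{-nI(f)}$. So (2) gives

$$\operatorname{vol}(\mathcal A)\le r^n\exp\{-nI(\bar c)-4\zeta n+o(n)\}. \tag{3}$$

**Step 2: compressing the directions.** We use the leave-one-out argument for maximum-margin classifiers (Vapnik, 1998) as a compression scheme (Littlestone and Warmuth, 1986).

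Independently of the data, draw $\nu=\lceil Ap\sqrt n/r\rceil$ uniform pairs of distinct indices, where $A$ is a large constant. Given $\alpha$, orient each pair $(i,j)$ so that $\alpha^\top(X_i-X_j)>0$. Let $w$ be the shortest vector with $w^\top(X_i-X_j)\ge1$ for all drawn pairs.

By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, at most $p$ constraints determine $w$. Deleting any other constraint leaves it unchanged. By exchangeability, a fresh pair violates its constraint with probability at most $p/(\nu+1)$.

Consequently, with probability at least $1/2$, the orderings by $w$ and $\alpha$ disagree on at most $n^2p/\nu$ pairs. Here ties for $w$ are broken by index. The ranks then differ by at most $2n^{3/2}r/A$ in total.

Call a choice of at most $p$ drawn pairs, with orientations, a *code*. Each nonempty feasible code determines a vector $w$, which we normalize to unit length. It depends on at most $2p$ of the $X_i$. By (1), the number of codes is at most

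$$(2e\nu/p)^p=r^{-n}e^{o(n)}. \tag{4}$$

Let $v^w$ list the $V_i$ in increasing order of $w^\top X_i$.

Let $G$ be the event that the $V_i$ are regular and that, for every unit $\alpha$, the empirical distribution function of $(\Phi(\alpha^\top X_i),V_i)$ is within $(p/n)^{1/4}$ of its population version. The relevant sets have VC dimension $O(p)$, so $G$ holds w.h.p.

Suppose $G$ holds and some $\alpha$ with overlap close enough to $m$ has $\hat{\mathcal B}_n(\alpha)\le dr$. Pass from $\alpha$ to $w$, and from the ranks of the $V_i$ to their values. By Lemma 2.1(b),(e), this changes $B$ by at most $28r/A+o(r)$. It changes the histogram by $o(1)$. For large $A$, some code therefore has $v^w\in\mathcal A$, with probability at least $1/2$ over the pairs.

**Step 3: the density of $v^w$.** Let $P_K$ be the model in which $c$ is replaced by $c^K$. By the law of large numbers, $dP/dP_K\le e^{\zeta n}$ w.h.p. Under $P_K$, given the predictors and the labels $\ell_i=\lceil KV_i\rceil$, the $V_i$ are independent and uniform on their slices.

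Fix the pairs and a code. Condition on the at most $2p$ predictors that it uses and on all projections $w^\top X_i$. The ordering is now fixed. On $G$, the observation of rank $j$ has $|\Phi(w^\top X_i)-j/n|\le1/L$ for large $n$. We retain only this consequence of $G$, which the conditioning determines.

The labels of the other observations are independent, with laws $q(\cdot\mid w^\top X_i)$. Each function $q(\ell\mid\cdot)$ is a Gaussian average of a $[0,1]$-valued function with $K$ steps, so its total variation is at most $K$. For $k\le L$, put

$$\bar q_k(\ell)=\frac1L+\sup\Big\{q(\ell\mid s):\frac{k-2}L\le\Phi(s)\le\frac{k+1}L\Big\}.$$

Then $\sum_k\{\sum_\ell\bar q_k(\ell)-1\}\le K+3K^2\le\zeta L$. The conditional density of $v^w$ at $v$ is at most

$$L^{2p}\prod_{j=1}^nK\,\bar q_{\lceil Lj/n\rceil}(\lceil Kv_j\rceil).$$

Normalizing each $\bar q_k$ costs a factor of at most $e^{\zeta n+o(n)}$. The product then becomes the likelihood of $\{(j/n,v_j)\}$ under a histogram density. This is at most $e^{nI(f)}$, where $f$ is the histogram of that set. On $\mathcal A$, the density is thus at most $\exp\{nI(\bar c)+2\zeta n+o(n)\}$.

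Multiply this by (3), by (4) and by $2e^{\zeta n}$. The probability that an offending $\alpha$ exists is at most $o(1)+e^{-\zeta n+o(n)}$. ∎

**Theorem 3.5.** Let $|m|<1$ and $d>D_\gamma(c_m)$. Then, w.h.p., some $\alpha$ with $\alpha^\top\eta_0=m$ has $\hat{\mathcal B}_n(\alpha)\le dr$.

*Proof.* If $\gamma=0$, any fixed $\alpha$ of overlap $m$ works. To see this, couple its sample with one from a step density close to $c_m$ in $L^1$, and apply Lemma 2.1(a),(c),(e) with (F1) and (F2).

For $\gamma>0$, we combine a second moment bound with concentration, a device of Frieze (1990). By Lemma 3.2(b), choose a positive continuous $\psi$ with

$$\int\sqrt{c_m}\,\psi<d,\qquad\int c_mJ_\gamma(\psi)=-2\zeta<0.$$

Fix $0<a<10^{-4}$, with $6a\gamma<\zeta$ if $\gamma$ is finite. Put $k=\lceil n^{1/2-a}\rceil$.

Let $c^{[k]}$ be the average of $c$ in its second argument over $k$ equal slices. The left side of (A) is the Kullback–Leibler divergence of $c$ from $c^{[k]}$. By Pinsker's inequality, the two models can be coupled so that, w.h.p., a polynomially small fraction of the observations differ. We work under $c^{[k]}$.

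**Step 1: weights.** Write $\alpha=m\eta_0+s\beta$, where $s=\sqrt{1-m^2}$ and $\beta$ is a unit vector orthogonal to $\eta_0$. Put $S_i=\alpha^\top X_i$ and $F_\beta=\{(\Phi(S_i),V_i)\}$.

A cell $Q$ of the $k\times k$ grid contains a subset $F_Q$ of size $N_Q$. Call a column *interior* if it lies in $n^{-a}\le u\le1-n^{-a}$. On the scale of $S$, interior columns have width at most $h=Cn^{2a-1/2}$. Call $Q$ *active* if its column is interior and $N_Q\ge n^a$.

Let $G_\beta$ be the event that:

- $F_\beta$ and all active $F_Q$ are regular;
- the $k\times k$ histogram of $F_\beta$ is within $\zeta_n$ of $c_m$ in $L^1$;
- $\max_i|T_i|\le\log n$ and $\prod_ic^{[k]}(\Phi(T_i),V_i)\le e^{Cn}$.

Then $P(G_\beta)\ge1/2$ for suitable $\zeta_n\to0$ and $C$. For the first condition, use (F2). Given $|T_i|\le\log n$, the log-densities of $S_i$ and $\Phi(S_i)$ vary by at most $Ch\log n$ on an interior column, and $V_i$ is uniform on its slice. The second condition holds because $k\to\infty$, $k^2=o(n)$, and the cell probabilities are those of $c_m$. For the third, use normal tails and Markov's inequality with $E\log^+c^{[k]}\le I(c)+1$.

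Let $\psi_Q$ be the value of $\psi$ at the center of $Q$, and let $\pi_N(b)=P(B_N^\#\le b)$. Define

$$W_\beta=1_{G_\beta}\prod_{Q\text{ active}}\frac{1\{B(F_Q^\#)\le r\psi_Q\}}{\pi_{N_Q}(r\psi_Q)}.$$

By Proposition 2.2(iv) and $J\ge0$, for large $n$,

$$W_\beta\le\exp\Big\{\sum_QN_QJ(r\psi_Q)+o(n)\Big\}\le r^{-n}e^{-\zeta n}. \tag{5}$$

On $G_\beta$, at most $Cn^{1-a}$ points lie outside active cells. So by Lemma 2.1(a),(c),(e), $W_\beta>0$ implies

$$\max\{B(F_\beta),B(F_\beta^\#)\}\le r\Big(\int\sqrt{c_m}\,\psi+o(1)\Big). \tag{6}$$

Condition on all $(T_i,V_i)$, the cell of each point, and the unordered abscissae in each cell. These determine $G_\beta$. Every assignment of abscissae to points within the active cells has at least $e^{-Cnh\log n}$ times its uniform probability. Under uniform assignments, the product in $W_\beta$ has mean one. Hence

$$EW_\beta\ge\tfrac12e^{-Cnh\log n}. \tag{7}$$

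**Step 2: distant directions.** Let $\beta,\beta'$ be independent and uniform, and let $\delta$ be the sine of their angle. Since $\delta^2$ has the $\mathrm{Beta}(\frac{p-2}2,\frac12)$ law,

$$P(\delta\le t)\le t^{p-2}. \tag{8}$$

Fix $\beta,\beta'$ and condition on all $(T_i,V_i,S_i)$, which determine $W_\beta$. The projections $S_i'$ for $\beta'$ are independent normals with variance $s^2\delta^2$. On each interior column, replace each of their densities by its supremum there. Each total mass is then at most $1+Ch/\delta$.

After normalization, and given the columns, the orderings in active cells are independent and uniform. So the conditional mean of $W_{\beta'}$ is at most $e^{Cnh/\delta}$. The same argument gives $EW_\beta\le e^{Cnh}=e^{o(n)}$.

Pairs with $\delta\ge\delta_1:=n^{3a-1/2}$ therefore contribute at most $e^{Cn^{1-a}}$ to $EW_\beta W_{\beta'}$.

**Step 3: nearby directions.** If $\gamma<\infty$, then by (5) and (8) the remaining pairs contribute at most

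$$\delta_1^{p-2}r^{-n}e^{-\zeta n+o(n)}=e^{n(6a\gamma-\zeta+o(1))}\le1.$$

Now let $\gamma=\infty$, and put $\varrho=r/\sqrt n$. For any fixed $A$, pairs with $\delta\le A\varrho$ contribute at most $(A\varrho)^{p-2}r^{-n}e^{-\zeta n+o(n)}\le1$, by (1).

Cover the rest by $O(\log n)$ ranges $t\varrho\le\delta\le2t\varrho$, with $A\le t\le n^{3a}/r$. On $G_\beta$, the likelihood ratio against the model with $V$ independent of $X$ is at most $e^{Cn}$. Also, $\operatorname{Var}(S_i'\mid S_i)\ge s^2\delta^2/2$. By (6) and Lemma A.1 in the appendix,

$$P(W_\beta W_{\beta'}>0\mid\beta,\beta')\le C^nr^n(r+1/t)^{n/500}.$$

By (1), (5) and (8), one range contributes at most

$$C^nt^p\max(r,1/t)^{n/500},$$

where $C$ does not depend on $A$. For $t\le1/r$, this is at most one when $A$ is large. For $t>1/r$, it is at most $C^nr^{n/500-6an-p}$, which is at most one because $r\to0$.

**Step 4: concentration.** Let $\bar W$ be the average of $W_\beta$ over $\beta$. By (7) and Steps 2 and 3,

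$$P(\bar W>0)\ge(E\bar W)^2/E\bar W^2\ge e^{-Cn^{1-a}}.$$

By (F3) and the initial coupling, w.h.p. the actual sample differs in a polynomially small fraction of observations from one with $\bar W>0$. For the latter sample, (6) holds on a set of $\beta$ of positive measure. Choose one that gives no ties in either sample. By Lemma 2.1(d), its criterion differs by $o(r)$ between the two samples. ∎

Together, these theorems give the main result.

**Theorem 3.6.** Assume (A).

**(a)** If $p=o(n)$ and $\gamma_n\to\gamma\in[0,\infty]$, then

$$n^{\frac p{2(n-p)}}\min_\alpha\hat{\mathcal B}_n(\alpha)\xrightarrow{P}D_\gamma(c).$$

The limit is $\mathcal B(\eta_0^\top X,Y)$ for $\gamma=0$, and $\sqrt{8/(\pi e)}\,e^{-I(T;Y)/2}$ for $\gamma=\infty$.

**(b)** Among sequences $p=o(n)$, we have $\min_\alpha\hat{\mathcal B}_n(\alpha)\xrightarrow{P}\mathcal B(\eta_0^\top X,Y)$ if and only if $p=o(n/\log n)$.

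**(c)** Suppose $I(T;Y)>0$. If $p=o(n)$, every choice of minimizer satisfies $|\hat\eta_n^\top\eta_0|\xrightarrow{P}1$. Otherwise, a minimizer chosen uniformly at random is inconsistent, and no estimator is consistent uniformly in $\eta_0$.

*Proof.* (a) The lower bound follows from Theorems 3.3 and 3.4 and compactness of $[-1,1]$. For the upper bound, apply Theorem 3.5 with $m$ close to one and use upper semicontinuity.

(b) Pass to subsequences along which $\gamma_n$ converges in $[0,\infty]$, and apply (a) and Lemma 3.2(a).

(c) Let $p=o(n)$. We may again assume $\gamma_n\to\gamma$. Fix $m_0<1$. For each $|m|\le m_0$, choose $d_m$ strictly between $D_\gamma(c)$ and $D_\gamma(c_m)$. Theorem 3.4 and a finite cover give a number $d>D_\gamma(c)$ such that, w.h.p., $\hat{\mathcal B}_n(\alpha)>dr$ whenever $|\alpha^\top\eta_0|\le m_0$. By (a), no such direction is a minimizer.

Conversely, let $p/n$ be bounded away from zero along a subsequence, and draw $\eta_0$ uniformly. The likelihood ratio against the model with $Y$ independent of $X$ is at most $e^{n(I(c)+1)}$ w.h.p. In that model the data are independent of $\eta_0$. As in (8), any estimator $\tilde\eta$ satisfies

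$$P\{\sin\angle(\tilde\eta,\eta_0)\le t\}\le o(1)+e^{n(I(c)+1)}t^{p-1}.$$

This tends to zero along the subsequence for small $t>0$. A uniformly chosen minimizer is rotation equivariant, so its error has the same law for every $\eta_0$. ∎

## 4. Examples

**Additive normal noise.** Condition (A) holds with $\tau=1/8$ if $Y=g(T)+\sigma Z$, where $Z$ is standard normal, $\sigma>0$ and $E|g(T)|<\infty$. This includes the quadratic, exponential and sine links of Hong et al. (2024).

To check it, note that $c(\Phi(T),V)\le C/f_Y(Y)$ and that $\int f_Y^{2/3}<\infty$ by Hölder's inequality. Thus $\log^+c(\Phi(T),V)$ has a second moment.

Splitting at $|Y|=k^{1/4}$ shows that slices longer than $k^{-1/2}$ on the scale of $Y$ have total probability $O(k^{-1/4})$. Since $\int c^{[k]}\log c^{[k]}\,du\ge0$, the Cauchy–Schwarz inequality bounds their contribution to (A) by $O(k^{-1/8})$.

On each other slice, the conditional mutual information is at most the mean divergence of the conditional law of $Y$ from the uniform law. This is at most the mean oscillation of $\log f_{Y|T}$ on the slice. These slices contribute at most $Ck^{-1/2}E(1+|Z|)$ in total.

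**Linear model and pure noise.** Let $(T,Y)$ be normal with correlation $\rho\in(-1,1)$. The limit in Theorem 3.6(a) is

$$\frac{2(1-\rho^2)^{1/4}}{\sqrt{4-\rho^2}}\quad\text{for }p\ll\frac n{\log n},\qquad\sqrt{\frac8{\pi e}}\,(1-\rho^2)^{1/4}\quad\text{for }\frac n{\log n}\ll p\ll n.$$

In the second range, the optimized Hellinger correlation tends to one even when $\rho=0$.

## 5. Discussion

The two outputs of the method break down at different dimensions. The optimized correlation stops estimating the Hellinger correlation at $p\asymp n/\log n$, so a value near one is not by itself evidence of dependence. The direction remains consistent for all $p=o(n)$. Close pairs are easier to create where the projected data are already dense, so overfitting itself favors informative directions.

Our results are asymptotic and concern the global minimizer over directions without ties. They do not say whether simulated annealing or a simplex search finds it. The proofs use normal predictors and condition (A), which excludes noiseless responses. Removing these restrictions, and finding the limiting overlap when $p\asymp n$, remain open.

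## A. Auxiliary Proofs

### A.1 Proof of Lemma 2.1

Let $R_i$ be the nearest-neighbor distances. The open discs of radii $R_i/2$ around the points are disjoint, which has two consequences. First, any $k$ of the $R_i$ sum to at most $C\sqrt k$. Second, at most $C/t$ points have $R_i\in[t,2t)$ and lie within $R_i$ of a given line. We also use that a point is the nearest neighbor of at most six others.

(a) Insertion adds $k$ distances and shortens the others. Deletion removes $k$ distances and alters at most $6k$. Apply the first consequence.

(b) Evaluate each configuration using the nearest-neighbor edges of the other.

(c) Singletons contribute at most $\sqrt2$ each. For the other points, restriction to a rectangle can only increase the distance. It does so only if the point lies within its new nearest-neighbor distance of the rectangle's boundary. By the second consequence, each dyadic range of such distances contributes $O(1)$ per rectangle. Distances below $1/|F|$ contribute at most one.

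(d) Delete the $k$ unshared points from $F^\#$, at a cost of $C\sqrt k$ in $\mathcal L$. Then close the $2k$ empty rows and columns one at a time. Closing one does not increase $\mathcal L$. Reopening it adds at most $1/N$ for each nearest-neighbor edge crossing its line.

At most $2\sqrt N+1$ points lie within $N^{-1/2}$ of that line. By the second consequence, at most $C\sqrt N$ crossing edges start farther away. The total cost is $C\sqrt k+Ck/\sqrt N\le C\sqrt k$. The same procedure takes $F'^\#$ to the same set.

(e) Every distance $x$ changes by at most $N^{-0.1}x+CN^{-0.6}$. Sum over the nearest-neighbor distances and use $B\le C$. ∎

### A.2 Proof of Proposition 2.2

**(i)** Put $J_M(b)=-M^{-1}\log P(B_M\le b)<\infty$ in this proof, and let $\overline J$ and $\underline J$ be its upper and lower limits. For $2\le M\le N$, tile the square by $k^2$ squares, with $k=\lfloor\sqrt{N/M}\rfloor$.

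With probability at least $(e\sqrt M)^{-k^2}$, the first $k^2M$ points put exactly $M$ in each tile. The other points change $B$ by at most $C(M/N)^{1/4}$. Require $B\le b$ in a fraction $\theta$ of the tiles and $B\le b'$ in the rest. Subadditivity gives, for every $\zeta>0$,

$$\overline J(\theta b+(1-\theta)b'+\zeta)\le\theta J_M(b)+(1-\theta)J_M(b')+M^{-1}\log(e\sqrt M).$$

Hence $b\mapsto\overline J(b+)$ is finite and convex, so it is continuous. Also $\overline J(b+)\le\underline J(b)$. Monotonicity now gives $\overline J=\underline J=J$.

By (F1) and continuity, $J=0$ on $[1,\infty)$. If $J(b)=0$ for some $b<1$, then (F3) and Lemma 2.1(a) give $B_N\le b+o(1)$ w.h.p. This contradicts (F1).

**(ii)** Each component of the nearest-neighbor digraph is a mutual pair with trees attached. At most $\binom N{2j}(2j-1)!!\,N^{N-2j}$ such digraphs have $j$ mutual pairs.

Integrate $e^{-\lambda\mathcal L}$ along each digraph, starting from the leaves. A mutual pair contributes at most $\pi/(2\lambda^2)$, and every other point at most $2\pi/\lambda^2$. Since $(2j-1)!!\le\sqrt2(N/e)^j$,

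$$Ee^{-\lambda\mathcal L}\le\sqrt2\Big(\frac1\lambda\sqrt{\frac{\pi N}{2e}}+\frac{2\pi N}{\lambda^2}\Big)^N.$$

Take $\lambda=2\sqrt N/t$.

**(iii)** Part (ii) with $t=b$ gives $J(b)\ge\log(\kappa/b)-o(1)$. For the converse, we show that

$$P(B_N\le b)\ge\{(1-o(1))b/\kappa\}^N\quad\text{as }b\to0\text{ and }b\sqrt N\to\infty. \tag{9}$$

By Lemma 2.1(a), we may assume $N=2k$. Put $x=b/(2\sqrt N)$ and fix $M$.

For each of the $(N-1)!!$ matchings, place the lower-indexed points of the pairs successively, more than $4Mx$ from each other and from the boundary. Each has available area $1-o(1)$. Place their partners at displacements $xz_j$, where $|z_j|\le M$ and $\sum_j|z_j|\le k$. These events are disjoint for different matchings, and each implies $B_N\le b$.

The planar density proportional to $e^{-2|z|}1\{|z|\le M\}$ has $E|z|<1$. Let $H_M$ be its entropy. By the law of large numbers, the admissible vectors $(z_j)$ have volume at least $e^{kH_M-o(k)}$. Since $H_M\to\log(\pi e^2/2)$ as $M\to\infty$, the total probability is at least

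$$e^{-o(N)}(N/e)^k(\pi e^2x^2/2)^k=e^{-o(N)}(b/\kappa)^N.$$

**(iv)** Use the tiling in (i) with $M=\lfloor N^{0.1}\rfloor$, and require $B\le b:=b_N-N^{-0.01}$ in every tile. By (i), (iii) and (9), this event has probability at least $e^{-NJ(b_N)-o(N)}$.

Condition on it, and shift the $M$ points in each tile by an independent uniform vector modulo that tile. Shifts preserve Lebesgue measure, so the resulting law has density at most $e^{NJ(b_N)+o(N)}$.

A shift rearranges four rectangles. By Lemma 2.1(c), it changes the tile's value of $B$ by at most $C\log M/\sqrt M$. The shifted tiles are independent and have uniform mean measure. By (F2), the whole set is regular with probability at least $1/2$. In that case, Lemma 2.1(e) gives $B(F^\#)\le b_N$. ∎

### A.3 Two nearby directions

**Lemma A.1.** Let $(S_i,S_i',V_i)$, $i\le n$, be independent and identically distributed. Suppose $(S_i,S_i')$ is normal with standard margins and conditional variance at least $\delta^2>0$, and $V_i$ is uniform and independent of it. Put $F=\{(\Phi(S_i),V_i)\}$ and $F'=\{(\Phi(S_i'),V_i)\}$. For fixed $M\ge1$, $0<r\le1$ and $\varrho=r/\sqrt n$,

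$$P\{B(F)\le Mr,\ B(F')\le Mr\}\le C^nr^n(r+\varrho/\delta)^{n/500}.$$

*Proof.* The undirected nearest-neighbor graph of $F$ is a forest without isolated vertices. For any such forest $\Gamma$ on the indices, let $|\Gamma|$ be its total length in $F$. The probability is at most

$$e^{Mn}\sum_\Gamma E\big[e^{-|\Gamma|/\varrho}\,1\{\mathcal L(F')\le Mn\varrho\}\big].$$

Without the indicator, forests with $j$ edges have total weight at most $\binom njn^j(2\pi\varrho^2)^j\le C^nr^{2j}$. We always have $j\ge n/2$, and the terms with $j\ge0.501n$ already satisfy the required bound.

Fix a forest with $j<0.501n$. It has more than $0.499n$ components, so at most $0.006n$ vertices lie outside components of size two. Tilt the law of the data by $e^{-|\Gamma|/\varrho}$, which keeps the components independent. It suffices to bound the tilted probability of $\mathcal L(F')\le Mn\varrho$ by $C^n(r+\varrho/\delta)^{n/500}$. We may assume that $x=\sqrt{\varrho/\delta}$ is at most $1/(20M)$.

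Reveal the larger components first, and then the pairs one at a time. Call a pair a *hit* if one of its points lies, in $F'$, within $10M\varrho$ of its partner or of an earlier point.

If $\mathcal L(F')\le Mn\varrho$, at least $0.9n$ points have a nearest neighbor within that distance. This gives at least $0.45n$ short edges in a graph of degree at most seven. At least $0.06n$ points are then the later endpoint of a short edge, so there are at least $0.02n$ hits.

The tilt of a pair has normalizing constant at least $\varrho^2/C$. Each of its observations therefore has law at most $C$ times the original one. The conditional probability of being near an earlier point is thus at most $Cn\varrho^2=Cr^2$.

Now consider the partner, labeling the pair $1,2$. We have $\Phi(S_1')\in[x,1-x]$ except with probability $Cx$. In that case, closeness requires $S_2'$ to lie in an interval of length $C\varrho/x$. Its density given the other variables is at most $1/\delta$, so this has probability at most $Cx$.

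The probability of at least $0.02n$ hits is therefore at most

$$2^n\min\{1,C(r^2+x)\}^{0.02n}\le C^n(r+\varrho/\delta)^{n/500}.\qquad\blacksquare$$
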